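\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Pass@k Curves for RLVR: A Snapshot Hides the Modes,\\ But the Learning Curve Determines Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed prompt, \texttt{pass@k} is a function of \texttt{pass@1}, so its value at one checkpoint says nothing about how a policy divides its mass among solutions. We ask what its evolution during reinforcement learning reveals. For tabular softmax policies trained by gradient flow, we prove that any segment of the learning curve determines the number and the masses of all correct and incorrect modes, apart from two explicit families of exceptions. This holds even with infinitely many responses and unknown, response-dependent learning rates. One exceptional family is a circular arc of four-mode policies whose diversity collapses without leaving a trace in the curve. We then show that, for almost every finite benchmark, the single curve averaged over prompts determines the policies of all the prompts. The mean rewards logged during one sampled run with step size $\eta$ recover these policies with mean squared error $O(\eta)$.
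\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) makes language models more accurate, but it can also concentrate their probability on a few solutions \cite{yue,daliberti}. The usual instrument for detecting this loss is \texttt{pass@k} \cite{chen}, the chance that $k$ independent attempts include a success.

Yu \cite{yu} argues that \texttt{pass@k} should be used to diagnose exploration and should not be optimized. His argument starts from the identity $J_k=1-(1-J_1)^k$ between \texttt{pass@k} and \texttt{pass@1}, which makes their gradients collinear on each prompt. Yet the same identity seems to rule out the diagnostic use as well. A policy with one correct solution and an equally accurate policy with a hundred have the same \texttt{pass@k} for every $k$ \cite{rath}.

These two policies do not, however, learn at the same speed. Moreover, collinearity means that the choice of $k$ only changes the clock of training, in a way that can be computed from the accuracy. This suggests an inverse problem: \emph{can the modes of a policy be read from its \texttt{pass@k} curve over training time, without looking at any response?} We answer this question for tabular softmax policies.

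\begin{enumerate}
\item On one prompt, any segment of the curve determines the mass of every mode, however small, with exactly two families of exceptions. Neither the number of modes nor the learning rates need to be known (Theorem~\ref{thm:one}).
\item On almost every finite benchmark, averaging over prompts loses nothing. The one averaged curve determines all the policies up to relabeling (Theorem~\ref{thm:many}).
\item The information survives sampling. For almost every benchmark, the reward log of one stochastic run gives a consistent estimator of all the policies as the step size decreases (Theorem~\ref{thm:sample}).
\end{enumerate}

In this model, then, \texttt{pass@k} is generically a complete diagnostic of exploration when it is read as a function of training time.

\section{Background and Related Work}

\subsection{Softmax Formulation of RLVR}

Fix a prompt. A verifier splits a finite or countable set of responses into two nonempty \emph{classes}, the correct responses $C$ and the incorrect responses $W$. The policy is $\pi_y=e^{\theta_y}/\sum_{y'}e^{\theta_{y'}}$, where the sum is finite. Write
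\[
p=J_1=\pi(C),\qquad J_k=1-(1-p)^k,\qquad
q_y=\frac{\pi_y}{p}\ \ (y\in C),\qquad r_y=\frac{\pi_y}{1-p}\ \ (y\in W).
\]
Training follows the flow
\begin{equation}\label{eq:flow}
\frac{d\theta_y}{dt}=\lambda_y\frac{\partial J_k}{\partial\theta_y},
\qquad \lambda_y>0,\quad \sup_y\lambda_y<\infty .
\end{equation}
Ordinary gradient flow has \emph{unit rates} $\lambda_y=1$, and standard RLVR has $k=1$. A \emph{system} consists of $C$, $W$, $\pi(0)$, $\lambda$ and the integer $k\ge1$. Its \emph{learning curve} is $t\mapsto J_j(t)$, where the evaluation budget $j\geq1$ is fixed and known.

\subsection{Modes and Profiles}

A \emph{mode} $M$ is a maximal set of responses in one class that share a value of $\lambda_y\pi_y(0)$. It is finite because these values are summable. Its \emph{mass} is $\sum_{y\in M}\pi_y(0)$, and its \emph{inertia} is $\sum_{y\in M}1/\lambda_y$. The \emph{profile} of a system lists the pairs (mass, inertia) of its correct modes and, separately, those of its incorrect modes.

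We will see that the curve depends only on the profile and $k$, so no more than this can be recovered. With unit rates, a mode is a set of equally likely responses and its inertia is its size. The profile is then the entire initial policy, up to relabeling within $C$ and within $W$.

\subsection{Pass@k as a Diagnostic}

Yue et al.\ \cite{yue} compare base and trained models through \texttt{pass@k} at large $k$. Rath et al.\ \cite{rath} point out that such comparisons cannot see how mass is distributed within a class, and they document the effect experimentally. D'Aliberti et al.\ \cite{daliberti} measure this distribution directly, using verifiers that report which solution was found. We assume only the binary verifier.

The forward dynamics are well studied. Sinha et al.\ \cite{sinha} show that softmax gradient flow amplifies differences between equally rewarded outcomes. Rad et al.\ \cite{rad} separate competition within a class from the evolution of the accuracy. Lemma~\ref{lem:curve} below is an integrated form of that separation, and we claim no novelty for it.

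The closest inverse result we know is due to Yang \cite{yang}. For quadratic networks, Yang uses the explicit solution of a Riccati equation to study what the scalar loss identifies about the initial matrix, and proves generic local recovery from finitely many exact observations. We know of no corresponding result for policy gradient. Our results are global, allow an unknown number of parameters, and cover an average of unknown curves as well as sampled training.

Two classical ideas enter the proofs. The conformal map in Theorem~\ref{thm:one} is a comb map; see \cite{comb} for a survey. Step~3 of Theorem~\ref{thm:many} is an elementary version of an argument of Ax \cite{ax} and Rosenlicht \cite{rosenlicht}. The principle behind it, that algebraic relations among solutions of most autonomous first-order equations come from pairs of solutions, is developed in \cite{hi,npt}. We prove the forms that we need.

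\section{Analysis of the Pass@k Learning Curve}

We first solve the flow, and then invert the solution for one prompt, for a benchmark, and for a sampled run.

\subsection{The Curve on Its Own Clock}

By the gradient relation of \cite{yu}, $\nabla J_k=k(1-p)^{k-1}\nabla p$. Also, $\partial p/\partial\theta_y$ equals $p(1-p)q_y$ on $C$ and $-p(1-p)r_y$ on $W$. Define the clock
\begin{equation}\label{eq:clock}
s(t)=\int_0^t k\,p(t')\,(1-p(t'))^k\,dt' .
\end{equation}
On this clock the two classes evolve separately:
\begin{equation}\label{eq:split}
\frac{d\theta_y}{ds}=\lambda_yq_y\quad(y\in C),\qquad
\frac{d\theta_y}{ds}=-\lambda_yr_y\quad(y\in W).
\end{equation}

Consider a class $A\in\{C,W\}$. Let $\mu_i$ be the inertia of its $i$th mode and $\xi_i$ the common value of $1/(\lambda_y\pi_y(0))$ on that mode, ordered so that $\xi_1<\xi_2<\cdots$. The mode has mass $\mu_i/\xi_i$. If there are infinitely many modes, then $\xi_i\to\infty$ and $\sum_i\mu_i=\infty$. Put
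\[
F_A(u)=-\sum_i\mu_i\log\Bigl(1-\frac{u}{\xi_i}\Bigr),\qquad
F_A'(u)=\sum_i\frac{\mu_i}{\xi_i-u}.
\]
The series converge locally uniformly because $\sum_i\mu_i/\xi_i<1$. The function $F_A$ is an increasing analytic bijection from $(-\infty,\xi_1)$ to $\R$. Let $u_A$ be its inverse, and set
\[
h_A=\log (F_A'\circ u_A)=-\log u_A' .
\]

\begin{lemma}[Separated form of the curve]\label{lem:curve}
The flow exists for all $t\in\R$, the clock is an analytic bijection of $\R$, and the following hold.
\begin{enumerate}
\item The log-odds $\ell=\log\frac{p}{1-p}$ satisfy
\begin{equation}\label{eq:ell}
\ell(s)=h_C(s)-h_W(-s),\qquad
\ell'(s)=\sum_{y\in C}\lambda_yq_y^2+\sum_{y\in W}\lambda_yr_y^2 .
\end{equation}
\item The function $h_A$ determines the masses and inertias of the modes of $A$.
\item As $t\to\infty$, $1-p(t)=\Theta(t^{-1/k})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\theta_y(0)=\log\pi_y(0)$. For $y$ in the $i$th mode of its class, set
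\begin{equation}\label{eq:sol}
e^{\theta_y}=\frac{1}{\lambda_y(\xi_i-u_C(s))}\quad(y\in C),\qquad
e^{\theta_y}=\frac{1}{\lambda_y(\xi_i-u_W(-s))}\quad(y\in W).
\end{equation}
These sum to $e^{h_C(s)}$ over $C$ and to $e^{h_W(-s)}$ over $W$. Differentiation gives \eqref{eq:split} and \eqref{eq:ell}. The function $dt/ds=1/(kp(1-p)^k)$ is analytic and at least $1/k$, so this defines a solution of \eqref{eq:flow} for all $t$. It is unique because the vector field is Lipschitz in the supremum norm.

From $h_A$ we obtain $u_A(s)=\int_0^se^{-h_A}$, then $F_A$, and then the poles and residues of the meromorphic function $F_A'$. This proves part 2.

By \eqref{eq:sol}, $q_y$ is nondecreasing for $y$ in the first correct mode. Hence $\ell'$ lies between two positive constants for $s\ge0$. Part 3 follows from $\frac{d}{dt}(1-p)^{-k}=k^2p^2\ell'(s)$.
\end{proof}

A mode with inertia $\mu$ and current conditional mass $Q$ contributes $Q^2/\mu$ to $\ell'$. An observer sees only the sum of the contributions from both classes. In two situations this sum is constant.

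\textbf{Situation I, one mode in each class:} If the two inertias are $\mu$ and $\nu$, then $\ell'\equiv1/\mu+1/\nu$.

\textbf{Situation II, a balanced pair of modes in each class:} Suppose each class has two modes and all four have inertia $\mu$. For a class $A$, put $u_0=(\xi_1+\xi_2)/2$, $d=(\xi_2-\xi_1)/2$, and
\[
a_A=\mu\log(\xi_1\xi_2/d^2)=\min_{\xi_1<u<\xi_2}\re F_A(u).
\]
The equation $F_A(u)=s$ reads $(u_0-u)^2=d^2(1+e^{-(s-a_A)/\mu})$, and the two conditional masses differ by $d/(u_0-u)$. Writing $q_1,q_2,r_1,r_2$ for the conditional masses of the four modes, we get
\[
(q_1-q_2)^2=\frac1{1+e^{-(s-a_C)/\mu}},\qquad
(r_1-r_2)^2=\frac1{1+e^{(s+a_W)/\mu}} .
\]
Thus $a_C=-a_W$ is equivalent to
\begin{equation}\label{eq:circle}
(q_1-q_2)^2+(r_1-r_2)^2=1,
\end{equation}
and this equation holds at all times if it holds once. Situation II is the case in which it holds. Then $\ell'\equiv3/(2\mu)$, because the incorrect modes spread out exactly as fast as the correct modes concentrate.

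We call systems in these two situations \emph{silent}, and call the constant $\ell'$ their \emph{slope}. For example, take unit rates and a common $p(0)$, and compare
\[
q=(0.8,\,0.2),\ \ r=(0.9,\,0.1)\qquad\text{with}\qquad q=(0.5,\,0.5),\ \ r=(1).
\]
The first policy collapses onto one correct response, while the second keeps two forever. Both have slope $3/2$, so their learning curves are identical for every $j$ and $k$.

\subsection{Identifying the Modes of One Prompt}

There are no other coincidences.

\begin{theorem}[The curve determines the modes]\label{thm:one}
Two systems have the same learning curve on a nonempty open time interval if and only if they use the same $k$ and at least one of the following holds:
\begin{enumerate}
\item They have the same profile.
\item Both are silent, with the same $p(0)$ and the same slope.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:curve}. For necessity, we continue the two terms of $\ell$ to complex $s$, where their singularities tell them apart. Tildes mark the second system.

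\emph{Step 1: Reduction to an identity.}
The functions $p$ and $\tilde p$ agree on an interval, and hence on $\R$ by analyticity. Part 3 of Lemma~\ref{lem:curve} gives $k=\tilde k$. The clocks \eqref{eq:clock} therefore agree, and $\ell=\tilde\ell$. With $h=h_C$ and $g(s)=-h_W(-s)$, this says
\begin{equation}\label{eq:four}
h+g=\tilde h+\tilde g .
\end{equation}

\emph{Step 2: Continuation to a strip.}
If $A$ has one mode, then $h_A$ is affine. Suppose it has at least two, write $F=F_A$, and let $S_A=\{0<\im s<\pi\mu_1\}$. On $(\xi_1,\xi_2)$ the function $\re F$ has positive second derivative and tends to $+\infty$ at both ends. Let $a=a_A$ be its minimum there, attained at $u_0$. We claim:
\begin{enumerate}
\item[(a)] $h_A$ extends holomorphically to $S_A$, and across every finite boundary point except $a+i\pi\mu_1$. Inside $S_A$, $0<\im h_A<\pi$.
\item[(b)] For $\sigma>a$, $\im h_A(\sigma+i\pi\mu_1)=\pi$.
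\item[(c)] For $\sigma<a$ close to $a$,
\[
\im h_A(\sigma+i\pi\mu_1)=\frac\pi2+\sqrt{a-\sigma}\;\psi(\sigma),
\]
where $\psi$ is real analytic near $a$. If $\psi\equiv0$, then $A$ has exactly two modes, and their inertias are equal.
\end{enumerate}

Define $F$ on the upper half-plane $\HH$ using principal logarithms. There $\im F'>0$. Every difference quotient of $F$ is an average of $F'$ over a segment, so $F$ is injective on $\HH$. It continues analytically across the real axis away from the $\xi_i$. Its imaginary part is $0$ on $(-\infty,\xi_1)$, is $\pi\mu_1$ on $(\xi_1,\xi_2)$, and is larger on the remaining intervals.

Next, $|F(u)|\to\infty$ when $u\in\HH$ tends to some $\xi_i$ or to $\infty$. This is immediate except at $\infty$ with infinitely many modes. In that case, on $\re u\le0$ every term of $\re F$ is nonpositive and the first tends to $-\infty$. On $\re u\geq0$, each of the positive angles $-\arg(1-u/\xi_i)$ has lower limit at least $\pi/2$, so $\im F\to\infty$ because $\sum_i\mu_i=\infty$.

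Consequently, every finite limit point of $F(\HH)$ is either in $F(\HH)$ or a boundary value of $F$ at a real point. No such boundary value lies in $S_A$. Thus $F(\HH)\cap S_A$ is open and closed in $S_A$. It contains $F(i\epsilon)$ for small $\epsilon>0$, so $S_A\subset F(\HH)$. The formula $h_A=\log(F'\circ F^{-1})$ extends $h_A$ to $S_A$, with imaginary part in $(0,\pi)$.

We now examine the boundary. Any local inverse of $F$ agrees with $F^{-1}$ wherever it takes values in $\HH$.
\begin{itemize}
\item A real $s$ has a preimage in $(-\infty,\xi_1)$, where $F'>0$. The local inverse maps the side above $s$ into $\HH$, which gives the extension across $s$.
\item A point $\sigma+i\pi\mu_1$ with $\sigma>a$ has a preimage in $(\xi_1,u_0)$, where $F'<0$. The local inverse maps the side below the point into $\HH$. This gives the extension and (b).
\item A point $\sigma+i\pi\mu_1$ with $\sigma<a$ is not a boundary value of $F$, so it lies in the open set $F(\HH)$.
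\end{itemize}
This proves (a) and (b).

Since $F''(u_0)>0$, there is a real analytic change of variable $u=U(\zeta)$, with $U(0)=u_0$ and $U'(0)>0$, such that $F(U(\zeta))=a+i\pi\mu_1+\zeta^2$. Then $F'(U(\zeta))=2\zeta/U'(\zeta)$. For $\sigma<a$ close to $a$, the preimage in $\HH$ has $\zeta=i\sqrt{a-\sigma}$, so
\[
\im h_A(\sigma+i\pi\mu_1)=\frac\pi2-\im\log U'\bigl(i\sqrt{a-\sigma}\bigr).
\]
Only the odd Taylor terms of $\log U'$ contribute, which gives the formula in (c). If $\psi\equiv0$, then $U'$ is even and $U-u_0$ is odd. Hence $F'(u_0+v)$ is an odd meromorphic function of $v$. Its poles are then symmetric about $u_0$, and mirror poles have equal residues. Only $\xi_1$ lies to the left of $u_0$, so there are exactly two poles and $\mu_1=\mu_2$. This proves (c).

\emph{Step 3: Matching the singularities.}
If all four classes have one mode, both systems are in Situation I. Otherwise, let $L$ be the smallest value of $\mu_1$ among the classes with at least two modes, and let $S=\{0<\im s<\pi L\}$. Extend $g$ by $g(s)=-\overline{h_W(-\bar s)}$, so that
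\[
\im g(\sigma+i\tau)=\im h_W(-\sigma+i\tau),
\]
and extend $\tilde g$ likewise. All four functions are holomorphic in $S$ with bounded imaginary part, and \eqref{eq:four} holds there.

For any of these functions $f$, write $f^\sharp(\sigma)=\im f(\sigma+i\pi L)$. If its class has one mode or has $\mu_1>L$, then $f^\sharp$ is analytic on $\R$. Otherwise $f^\sharp$ is analytic except at one point, which we call its \emph{tip}. By Step 2:
\begin{itemize}
\item The tip of $h^\sharp$ is $a_C$. The function jumps there by $+\pi/2$ and equals $\pi$ to the right.
\item The tip of $g^\sharp$ is $-a_W$. The function jumps there by $-\pi/2$ and equals $\pi$ to the left.
\end{itemize}
Let $\delta_f$ be the unit point mass at the tip of $f^\sharp$, or zero if there is no tip. Comparing jumps in \eqref{eq:four} gives
\[
\delta_h-\delta_g=\delta_{\tilde h}-\delta_{\tilde g}.
\]
If this signed measure is nonzero, its positive and negative parts give $\delta_h=\delta_{\tilde h}$ and $\delta_g=\delta_{\tilde g}$. So one of the following holds:
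\[
\text{(i)}\ \ \delta_h=\delta_{\tilde h}\ \text{ and }\ \delta_g=\delta_{\tilde g};
\qquad\qquad
\text{(ii)}\ \ \delta_h=\delta_g\neq\delta_{\tilde h}=\delta_{\tilde g}.
\]

\emph{Step 4: In case (i), the profiles agree.}
Let $f=h-\tilde h=\tilde g-g$. Then $f^\sharp$ vanishes to the right of the tip of $h^\sharp$, if there is one, and to the left of the tip of $g^\sharp$, if there is one. At least one of these tips exists. If both exist and coincide, then $f^\sharp=0$ away from that point. Otherwise, near each real point at least one of the expressions $h^\sharp-\tilde h^\sharp$ and $\tilde g^\sharp-g^\sharp$ is analytic. Then $f^\sharp$ extends analytically to $\R$ and vanishes on a half-line, so again $f^\sharp=0$.

By Lindel\"of's maximum principle, a bounded harmonic function on a strip is zero if it has boundary value zero at all but finitely many points. Hence $\im f=0$ and $f$ is constant. Since $h(0)=\log p(0)=\tilde h(0)$, we get $h=\tilde h$ and $g=\tilde g$. Lemma~\ref{lem:curve} now shows that the profiles agree.

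\emph{Step 5: In case (ii), both systems are silent.}
After exchanging the systems if necessary, $h^\sharp$ and $g^\sharp$ have a common tip $a$, near which $\tilde h^\sharp+\tilde g^\sharp$ is analytic. Just to the left of $a$,
\[
\tilde h^\sharp+\tilde g^\sharp=h^\sharp+g^\sharp=\frac{3\pi}2+\sqrt{a-\sigma}\;\psi(\sigma).
\]
An analytic function cannot vanish to half-integer order, so $\psi\equiv0$. By (c), $C$ has exactly two modes, both of inertia $L$. The same argument to the right of $a$ applies to $W$. The common tip means $a_C=-a_W$, so the first system is in Situation II.

It follows that $\tilde\ell=\ell$ is affine, say with slope $\gamma$. Compare the second system with a reference system that has the same $p(0)$ and $k$, and one response in each class, both with rate $\gamma/2$. The two have the same curve, and the reference system has no tips. By the argument so far, the second system is in Situation I or in Situation II.
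\end{proof}

The interval can lie arbitrarily late in training, after the policy has almost entirely collapsed. Outside the silent families it still determines the initial profile and, through \eqref{eq:sol}, the mass of each mode at every time. The same proof covers any known objective $\Psi(J_1)$ with $\Psi'$ positive and analytic on $(0,1)$, because only the clock changes. An example is $\log J_1$, whose gradient $\nabla p/p$ is the update used in \cite{yu}.

\subsection{Separating the Prompts of a Benchmark}

Reported curves are usually averages. A \emph{benchmark} consists of $D$ prompts, each with a finite response set and its own logits, trained by \eqref{eq:flow} with unit rates and a common $k$. Its curve is $\frac1D\sum_xJ_j(x;t)$, and its \emph{shape} is the list of pairs $(|C_x|,|W_x|)$. Benchmarks of a given shape form a product of open simplices, which we equip with Lebesgue measure. Two benchmarks are \emph{equivalent} if they differ by permuting prompts and relabeling responses within classes.

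\begin{theorem}[One averaged curve determines every policy]\label{thm:many}
Fix $D,j,k\geq1$ and a shape. Almost every benchmark $\bpi$ of this shape has the following property. Every benchmark with $D$ prompts, of any shape, whose curve agrees with that of $\bpi$ on a nonempty open interval is equivalent to $\bpi$.
\end{theorem}

\begin{proof}
Call $w(t)=1-p(t)$ the \emph{failure curve} of a prompt. Functions are \emph{dependent} if they satisfy a nonzero polynomial relation with constant real coefficients. Equality of two averages is such a relation among $2D$ failure curves, and we show that it must split into pairs.

\emph{Step 1: Three properties of failure curves.}
\begin{enumerate}
\item[(P1)] $w$ is a decreasing analytic bijection $\R\to(0,1)$, and $w'=f(w)$ for a function $f$ that is analytic, algebraic and nowhere zero on $(0,1)$.
\item[(P2)] $w$ extends holomorphically to a half-plane $\re t>t_1$, in which it has no zeros and tends to $0$ as $|t|\to\infty$.
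\item[(P3)] Call $w$ \emph{recurrent} if there are real numbers $t_0$ and $\beta\neq0$, and a path from $t_0$ to $t_0+i\beta$, along which $w$ continues analytically to the germ $t\mapsto w(t-i\beta)$. For almost every policy of a given shape, $w$ is recurrent.
\end{enumerate}

Put $u=u_C(s)$ and $v=-u_W(-s)$. With unit rates,
\begin{equation}\label{eq:alg}
\prod_{y\in C}(1-\pi_y(0)u)=e^{-s},\qquad \prod_{y\in W}(1+\pi_y(0)v)=e^{s}.
\end{equation}
By \eqref{eq:sol}, all probabilities are algebraic functions of $e^s$. Hence so are $w$ and $w'=-kp^2w^{k+1}\ell'$. Together with $\ell'\geq1/|C|+1/|W|$, this gives (P1).

Let $m$ be the size of the first correct mode, let $n=|W|$, and set $z=e^{-s/(mn)}$. Call a function of $z$ a \emph{unit} if it is holomorphic near $0$ and positive at $0$. Taking roots in \eqref{eq:alg} and applying the inverse function theorem shows that $(\xi_1-u)/z^n$ and $1/(vz^m)$ are units, where $\xi_1$ belongs to $C$. So the odds $R=e^\ell$ equal $z^{-(m+n)}$ times a unit. It follows that
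\[
\frac{dt}{ds}=\frac{(1+R)^{k+1}}{kR}
\]
has a pole of order $K=k(m+n)$ at $z=0$. Let $B$ be the constant coefficient of its Laurent series, which is real. Integrating against $ds=-mn\,dz/z$ gives
\begin{equation}\label{eq:tz}
t=z^{-K}E(z)-mnB\log z,\qquad w=z^{m+n}E_0(z),
\end{equation}
with units $E$ and $E_0$.

Put $\tau=z^{-K}E(z)$. Then $\tau^{-1/K}$ is a local coordinate at $z=0$. Hence $t=\tau+e(\tau)$, where $e(\tau)=O(\log|\tau|)$ and $e'(\tau)=O(1/|\tau|)$ for large $|\tau|$ with $|\arg\tau|<\pi$. When $\re t$ is large, $\tau\mapsto t-e(\tau)$ is a contraction of the disc $|\tau-t|\le|t|/2$. Its fixed point is holomorphic in $t$ and agrees with the real solution for large real $t$. Substitution in \eqref{eq:tz} gives (P2).

On a small circle around $z=0$ we have $dt/dz\neq0$. One turn around this circle restores $w$ and changes $t$ by $-2\pi i\,mnB$. So $w$ is recurrent whenever $B\neq0$. By \eqref{eq:split}, $R=R_0\widehat R(z)$, where $R_0$ is the initial odds and $\widehat R$ depends only on $q(0)$ and $r(0)$. Since $1/R$ vanishes at $z=0$,
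\[
B=\frac{k+1}{k}+\frac1k\sum_{l=1}^k\binom{k+1}{l+1}R_0^{\,l}\,[z^0]\widehat R^{\,l}.
\]
For fixed $q(0)$ and $r(0)$, this is a nonzero polynomial in $R_0$. Fubini's theorem gives (P3).

\emph{Step 2: Large time shifts destroy dependence.}
Let $w$ be recurrent, let $\tilde w$ be any failure curve, and let $a\neq0$ be real. We claim that $w(t)$ and $\tilde w(at+c)$ are independent for all sufficiently large $c$.

Concatenate the path in (P3) with its translates by $i\beta,2i\beta,\dots$. The resulting path has bounded real part. For large $c$, its image under $t\mapsto at+c$ therefore lies in the half-plane that (P2) provides for $\tilde w$. A relation $P(w(t),\tilde w(at+c))=0$ continues along the path and gives
\[
P\bigl(w(t),\,\tilde w(at+c+iNa\beta)\bigr)=0,\qquad N=1,2,\dots
\]
By analyticity, these identities hold on one fixed real interval around $t_0$. For each $t$ in it, the second arguments are nonzero and tend to zero, so they take infinitely many values. Thus $P(w(t),\cdot)$ is the zero polynomial. Since $w$ is nonconstant, $P=0$.

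\emph{Step 3: A minimal dependence involving a recurrent curve has only two members.}
Suppose that failure curves $w_1,\dots,w_N$, with $N\ge3$, are dependent, that every proper subfamily is independent, and that $w_1$ is recurrent. Write $w_i'=f_i(w_i)$. Choose a relation $P$ of least total degree. It involves every variable, so no $\partial_iP$ vanishes identically along the curves. Pick a time $t_*$ at which all of them are nonzero. For $t$ near $t_*$, the implicit function theorem gives
\[
w_N(t)=\varphi(\Gamma(t)),\qquad \Gamma(t)=(w_1(t),\dots,w_{N-1}(t)).
\]
Here $\varphi$ is analytic and algebraic on a small box around $\Gamma(t_*)$, and its first partial derivatives do not vanish.

Any analytic algebraic function $\chi$ on this box that vanishes along $\Gamma$ near $t_*$ is identically zero. Otherwise it would satisfy an equation $\sum_lc_l\chi^l=0$ with polynomial coefficients and $c_0\neq0$. Then $c_0(\Gamma(t))=0$, contrary to the independence of $w_1,\dots,w_{N-1}$.

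For $t_1,\dots,t_{N-1}$ near $t_*$, define
\[
\Theta(t_1,\dots,t_{N-1})=w_N^{-1}\bigl(\varphi(w_1(t_1),\dots,w_{N-1}(t_{N-1}))\bigr).
\]
Then $\partial_i\Theta=\chi_i(w_1(t_1),\dots,w_{N-1}(t_{N-1}))$, where
\[
\chi_i(Y)=\frac{f_i(Y_i)\,\partial_i\varphi(Y)}{f_N(\varphi(Y))}
\]
is analytic, algebraic and nowhere zero by (P1). Since $\Theta(t,\dots,t)=t$, the function $\sum_i\chi_i-1$ vanishes along $\Gamma$, and hence identically. Thus $\sum_i\partial_i\Theta=1$. Differentiating in $t_l$ shows that $\partial_l\Theta$ equals a constant $a_l\neq0$ on the diagonal. So $\chi_l-a_l$ vanishes along $\Gamma$, and hence identically. We conclude that $\Theta=\sum_la_lt_l$. By analyticity,
\[
P\Bigl(w_1(t_1),\dots,w_{N-1}(t_{N-1}),\,w_N\bigl(\textstyle\sum_la_lt_l\bigr)\Bigr)=0
\quad\text{on all of }\R^{N-1}.
\]

Since $N\geq3$, the tuples $(t_2,\dots,t_{N-1})$ for which $c=\sum_{l\ge2}a_lt_l$ exceeds any given bound form a nonempty open set. Choose one for which $P$ specializes to a nonzero polynomial in its first and last variables. Then $w_1(t)$ and $w_N(a_1t+c)$ are dependent, contradicting Step~2.

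\emph{Step 4: Almost every pair of failure curves is independent.}
Fix the shapes of two prompts and a degree $d$. The Gram determinant in $L^2[0,1]$ of the monomials $w^a\tilde w^b$, $0\le a,b\le d$, is an analytic function of the two initial policies. A time shift of a failure curve is a failure curve of the same shape. By (P3) and Step~2, the determinant is therefore not identically zero, so its zero set is null. Taking the union over $d$ proves the claim.

\emph{Step 5: Matching the prompts.}
For almost every $\bpi$, the curves $w_1,\dots,w_D$ are recurrent and pairwise independent. We may also assume that no prompt with more than two responses is silent, since that would require two equal probabilities or equation \eqref{eq:circle}. Suppose another benchmark has the same curve on an interval. Then
\begin{equation}\label{eq:sum}
\sum_xw_x^{\,j}=\sum_{x'}\tilde w_{x'}^{\,j}\quad\text{on }\R .
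\end{equation}

Fix $x$. Let $I_x$ be the set of $x'$ for which $\tilde w_{x'}$ and $w_x$ are dependent, and put
\[
\Delta=w_x^{\,j}-\sum_{x'\in I_x}\tilde w_{x'}^{\,j}.
\]
The function $\Delta$ is algebraic over $\R(w_x)$. By \eqref{eq:sum}, it is also a polynomial in the remaining curves, none of which forms a dependent pair with $w_x$. If $\Delta$ were nonconstant, then $w_x$ would be algebraic over $\R(\Delta)$, and hence over the field generated by the remaining curves. Take a minimal subfamily of them over which $w_x$ is algebraic. It has at least two members, and together with $w_x$ it is minimally dependent. This contradicts Step~3.

So $\Delta$ is constant. Letting $t\to+\infty$ gives $\Delta=0$, and letting $t\to-\infty$ then gives $|I_x|=1$. Thus $w_x$ equals one of the $\tilde w_{x'}$. The $w_x$ are distinct, so this matches the prompts bijectively.

Theorem~\ref{thm:one} now identifies the policy of each prompt with more than two responses. A prompt with two responses has $\ell'\equiv2$. With unit rates, \eqref{eq:ell} allows this only when $|C|=|W|=1$, and then $p(0)$ determines the policy.
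\end{proof}

\subsection{Recovery from the Reward Log of a Sampled Run}

Now train a benchmark by $\theta_{n+1}=\theta_n+\eta\,\widehat g_n$, drawing a fixed number of on-policy rollouts for each prompt at each step. Assume that $\widehat g_n$ is uniformly bounded and is conditionally unbiased for the gradient of $\sum_xJ_k(x)$. For example, on each prompt one may use $\mathbf 1\{\text{some }y_i\in C\}\sum_{i=1}^k\nabla\log\pi_{y_i}$. Suppose that the only record kept is $\overline V_n$, the fraction of all rollouts at step $n$ that were correct.

Fix $\rho>0$, and let $\mathcal K$ be the set of benchmarks with $D$ prompts whose initial probabilities are all at least $\rho$. It is a finite union of compact sets, one for each possible shape. Let $\operatorname{dist}(\bpi,\bpi')$ be the least Euclidean distance between $\bpi$ and a benchmark of the same shape equivalent to $\bpi'$. Set it to $1$ if there is no such benchmark.

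\begin{theorem}[Recovery from rewards alone]\label{thm:sample}
Fix $D$, $k$, $\rho$ and $T>0$. For each $\eta\in(0,1]$ there is an estimator $\widehat\bpi$, computed from $(\overline V_n)_{0\le n<T/\eta}$, such that almost every $\bpi\in\mathcal K$ satisfies
\[
\mathbb E\bigl[\operatorname{dist}(\widehat\bpi,\bpi)^2\bigr]\le C_{\bpi}\,\eta ,
\]
where $C_{\bpi}<\infty$ does not depend on $\eta$. In particular, the shape is recovered, up to the order of the prompts, with probability $1-O(\eta)$.
\end{theorem}

\begin{proof}
Let $\bar p(\theta)$ be the average accuracy, and let $\theta(t)$ be the flow started from $\bpi$. Define two elements of $L^2[0,T]$ by
\[
\Phi(\bpi)(t)=\int_0^t\bar p(\theta(t'))\,dt',\qquad
Y(t)=\int_0^t\overline V_{\lfloor t'/\eta\rfloor}\,dt' .
\]
Let $\widehat\bpi$ be a measurable minimizer of $\|\Phi(\cdot)-Y\|$ over $\mathcal K$. Then
\begin{equation}\label{eq:md}
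\|\Phi(\widehat\bpi)-\Phi(\bpi)\|\le2\,\|Y-\Phi(\bpi)\|.
\end{equation}

\emph{Step 1: The log tracks the curve.}
The gradient of the objective is bounded and globally Lipschitz. So for $n\le T/\eta$, the error $e_n=\theta_n-\theta(n\eta)$ satisfies
\[
|e_n|\le|M_n|+c\,\eta\sum_{l<n}|e_l|+c\,\eta,
\]
where $c$ is a constant and $M_n$ is a martingale with increments $O(\eta)$. The inequalities of Doob and Gr\"onwall give $\mathbb E\max_n|e_n|^2=O(\eta)$. The variables $\overline V_n-\bar p(\theta_n)$ are bounded martingale differences, and $\bar p$ is Lipschitz. Hence $\mathbb E\|Y-\Phi(\bpi)\|^2=O(\eta)$.

\emph{Step 2: The differential of $\Phi$ is injective almost everywhere.}
For a fixed shape, the Gram matrix of the partial derivatives of $\Phi$ is analytic in $\bpi$. Suppose its determinant vanished identically. On the open set where its rank is maximal, its kernel would be a smooth nonzero subbundle. Through every point of that set there would then pass a nonconstant path on which $\Phi$ is constant. This contradicts Theorem~\ref{thm:many} with $j=1$. So the determinant is nonzero almost everywhere.

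\emph{Step 3: Inversion.}
Take $\bpi$ for which Theorem~\ref{thm:many} holds with $j=1$ and the differential is injective. There is $\kappa>0$ such that
\[
\|\Phi(\bpi')-\Phi(\bpi)\|\geq\kappa\operatorname{dist}(\bpi',\bpi)\qquad\text{for all }\bpi'\in\mathcal K .
\]
Near the finitely many benchmarks equivalent to $\bpi$, this follows from injectivity of the differential. On the rest of $\mathcal K$, it follows from Theorem~\ref{thm:many} and compactness. Combining it with \eqref{eq:md} and Step~1 finishes the proof.
\end{proof}

\section{Discussion and Conclusion}

At one checkpoint, the \texttt{pass@k} values of a prompt carry a single number. Over training they determine the mass of every mode, unless the system is silent. The collinearity that limits \texttt{pass@k} as an objective is what makes this diagnosis the same for every $k$: the objective changes only the clock, and the observer can undo that change.

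These are results about identifiability, and they do not show that recovery is well conditioned. The constant in Theorem~\ref{thm:sample} depends on the benchmark, and we give no uniform bound on it. There is thus no conflict with the observation in \cite{yu} that $k$ samples find a mode of mass $\epsilon$ with probability at most $k\epsilon$. The exact curve determines such a mode, but estimating it may take very many rollouts. The curve also reveals only the probabilities of solutions and says nothing about their content.

Some assumption on the optimizer is necessary. Under natural gradient flow the log-odds obey $d\ell/dt=k(1-p)^{k-1}$, so the curve depends on the policy only through $p(0)$. Our proofs cover separate logits, with arbitrary bounded rates in the one-prompt case, and do not cover parameters shared between responses or prompts. The silent systems show that Theorem~\ref{thm:many} must exclude a null set, and we have not classified that set for $D>1$.

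\section*{Broader Impact Statement}

This is a mathematical study of an idealized model. It shows that an aggregate reward log can in principle disclose detailed information about a policy. We make no claim that such recovery is practical for deployed language models.

\end{document}
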